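# The Exact Minimax Gap of Over-the-Air Federated Learning with Energy Harvesting for High-Dimensional Semiconcave PL Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—Long-term resource allocation for over-the-air federated learning (FL) is usually guided by an upper bound on the optimality gap of one training algorithm. In this paper, we determine the smallest gap that any algorithm can guarantee. We consider losses that obey a quadratic upper bound and the Polyak-Łojasiewicz (PL) inequality, with concave kinks allowed. Gradients are evaluated once per round at the broadcast model, and the dimension tends to infinity for a fixed number of rounds. When the aggregated gradient carries Gaussian noise and a norm-bounded adversarial error, the minimax gap is given exactly by a scalar recursion, for every sequence of noise levels and error bounds. When the devices share one loss and may use any code on a single-beam uplink with one real channel use per parameter, the minimax gap is an explicit product, and uncoded transmission attains it. In both models, jointly optimal learning and energy management reduces exactly to a control problem with one scalar learning state. The formulas also show in what sense later rounds matter more than earlier ones.**

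***Index Terms*—Federated learning, over-the-air computation, energy harvesting, minimax optimality, Polyak-Łojasiewicz condition.**

## I. Introduction

Over-the-air computation (AirComp) lets an edge server receive the average of many local gradients in one transmission. With energy harvesting (EH), the accuracy of this average varies between rounds, because the batteries limit both the number of participants and their power. A designer therefore needs to know how a whole sequence of aggregation errors determines the final loss.

The usual answer is a convergence bound. The authors in [1] bound the gap of constant-step gradient descent by a geometrically weighted sum of participation errors and mean-squared errors (MSEs), and minimize this sum online under battery constraints. A similar bound drives the power control in [2]. Such weights support the "later-is-better" principle of [3], [4], and the authors in [4] ask for a rigorous theory of how much each round matters. However, an upper bound for one algorithm cannot separate the limits of the system from those of the algorithm or its analysis.

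Optimization theory gives partial answers. Upper bounds under the PL condition appear in [5], and with biased gradients in [6]. The authors in [7] prove that noiseless gradient descent is order-optimal. The authors in [8] give order-sharp lower bounds under generalized PL conditions, including for worst-case oracles of bounded variance. Exact minimax values over all algorithms are known for noiseless convex problems [9], [10]. With noise, the recent exact results in [11], [12] optimize the step sizes of a fixed method, and [12] allows nonuniform noise. Rate-limited gradient descent on strongly convex losses is studied in [13].

### A. Motivation and Contributions

A characterization up to constants cannot rank two energy policies whose gaps differ by a constant factor. We therefore seek the minimax gap itself. To our knowledge, it has not previously been determined over all algorithms for noisy PL optimization, even at a constant noise level. Our converses concern semiconcave PL losses, which may have concave kinks, in the limit of large dimension. The contributions are as follows.

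- For every schedule of Gaussian noise levels and adversarial error bounds, we determine the minimax gap exactly (Theorem 1). Gradient descent with explicit step sizes attains it, so momentum, averaging and adaptive probing cannot improve the worst case.
- For devices with a common loss, we determine the minimax gap over all learners and all feedback codes on a single-beam, bandwidth-matched uplink (Theorem 2). Uncoded AirComp with clipping is optimal.
- We obtain the exact objective for online energy management in both models. Geometric weights turn out to be correct for the bounded error without noise, but not for noise alone. With static channels, full participation and negligible training energy, greedy spending approaches the clairvoyant optimum, with ratio tending to one as the gap vanishes.

The achievability proofs are elementary, and the main work lies in the converses. They use a new loss, built on a binary tree, that turns learning into tracking a Gaussian random walk. Several ingredients are borrowed. Hiding random directions in a chain is standard [14]. Our worst-case error is a correlated jammer in the spirit of [15]. The coding theorem draws on sequential rate-distortion arguments [16], the optimality of uncoded Gaussian transmission [17], and Rényi-type strong converses [18].

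### B. Organization and Notation

Section II gives the model, Section III the main theorems, and Section IV their consequences for online design. Section V concludes. The norm $\|\cdot\|$ is Euclidean and $x^+=\max\{x,0\}$. We write $\mathcal N_d(\boldsymbol m,V)$ for the Gaussian law on $\mathbb R^d$ with mean $\boldsymbol m$ and covariance $(V/d)\boldsymbol I$, so that $V$ is the total variance.

## II. System Model

### A. FL Model

A server and $K$ devices minimize $F=\frac1K\sum_kF_k$ over $\mathbb R^d$ in $T$ rounds. In round $t$, the server broadcasts $\boldsymbol w^{t-1}$ without error, and the scheduled devices $\mathcal S^t$ evaluate their gradients at that point. These evaluations are the only access to the loss.

A *learner* is any measurable rule that selects each $\boldsymbol w^t$ from a random seed and the signals received so far. Its output is $\boldsymbol w^T$.

### B. Over-the-Air Gradient Aggregation

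After receive beamforming with one beam and phase compensation, a round consists of $d$ real channel uses:

$$\boldsymbol y^t=\sum_{k\in\mathcal S^t}h_k^t\boldsymbol x_k^t+\boldsymbol n^t,\qquad \|\boldsymbol x_k^t\|^2\le dP_k^t. \tag{1}$$

Here $h_k^t\ge0$, and the entries of $\boldsymbol n^t$ are independent $\mathcal N(0,\sigma_n^2)$ variables. We study two models.

**Model A (analog aggregation).** The server obtains

$$\hat{\boldsymbol g}^t=\nabla F(\boldsymbol w^{t-1})+\boldsymbol e^t+\boldsymbol\xi^t,\qquad \|\boldsymbol e^t\|\le\beta_t,\quad \boldsymbol\xi^t\sim\mathcal N_d(\boldsymbol 0,\sigma_t^2). \tag{2}$$

An adversary who knows $F$, $\boldsymbol w^{t-1}$, $(\beta_t,\sigma_t)$ and the past chooses $\boldsymbol e^t$. The noise is then drawn independently. An idle round has $\sigma_t=\infty$ and gives no observation.

For example, suppose that local gradients have squared norm at most $\kappa$ and that the devices align to $h_k^t\sqrt{P_k^t}=A_t$. This gives

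$$\beta_t=2\sqrt\kappa\Big(1-\frac{|\mathcal S^t|}{K}\Big),\qquad \sigma_t^2=\frac{\kappa\sigma_n^2}{A_t^2|\mathcal S^t|^2}. \tag{3}$$

Like the analysis in [1], Model A keeps only the size of the participation error. We take (2) as its definition. In particular, we impose no gradient bound on $F$, and we do not require $\boldsymbol e^t$ to arise from a fixed partition of the data.

**Model B (arbitrary coding).** All devices have the same loss $F_k=F$. Each $\boldsymbol x_k^t$ in (1) may be any randomized function of the gradients at $\boldsymbol w^0,\dots,\boldsymbol w^{t-1}$ and of unlimited feedback from the server. The encoders count as part of the learner. The signal-to-noise ratio (SNR) is

$$\Gamma_t=\Big(\sum_{k\in\mathcal S^t}h_k^t\sqrt{P_k^t}\Big)^2\Big/\sigma_n^2 .$$

We call $\{(\beta_t,\sigma_t)\}$ or $\{\Gamma_t\}$ the *schedule*.

### C. Energy Update Model

Energies are measured per model entry and do not depend on $d$. A scheduled device spends $E_k^t=E_{l,k}+\tau P_k^t$, where $E_{l,k}$ is the training energy and $P_k^t\le P_k^{\max}$. Other devices spend nothing. With usable harvest $E_{h,k}^t$, the battery obeys

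$$E_k^t\le E_{b,k}^t,\qquad E_{b,k}^{t+1}=\min\{E_{b,k}^t-E_k^t+E_{h,k}^t,\ E_{\max}\}. \tag{4}$$

The *environment* consists of the channels and harvests. It has an arbitrary law, independent of the loss and the noise. A *controller* at the server chooses the devices, the beam and the powers subject to (4). Its action and the current channel determine the schedule entry through a fixed map, such as (3).

## III. Convergence Analysis and Problem Formulation

### A. Convergence Analysis

Fix $0<\mu<L$ and $\epsilon_0>0$, and put $q=\mu/L$. Let $\mathcal F_d$ consist of the losses $F$, each with a measurable map $\nabla F$ and a minimum $F^\star$, that satisfy $F(\boldsymbol 0)-F^\star\le\epsilon_0$ and the following assumptions.

**Assumption 1** (Semiconcavity). *For all $\boldsymbol w,\boldsymbol w'$,*

$$F(\boldsymbol w')\le F(\boldsymbol w)+\langle\nabla F(\boldsymbol w),\boldsymbol w'-\boldsymbol w\rangle+\tfrac L2\|\boldsymbol w'-\boldsymbol w\|^2 .$$

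**Assumption 2** (PL Condition). *For all $\boldsymbol w$, $\|\nabla F(\boldsymbol w)\|^2\ge2\mu(F(\boldsymbol w)-F^\star)$.*

**Remark 1.** These are inequalities (17) and (19) of [1], without the requirement that $F$ be differentiable everywhere. Assumption 1 forces $\nabla F$ to be the true gradient almost everywhere. It permits concave kinks, such as those of a minimum of smooth functions. Our converses use such kinks. For everywhere differentiable losses, we claim only the achievability statements.

The *minimax gap* $\mathcal E_d$ is the infimum over learners of the supremum of $\mathbb E[F(\boldsymbol w^T)-F^\star]$ over $\mathcal F_d$ and, in Model A, over adversaries. Define

$$D(V;\beta,\sigma)=\min_{0\le\gamma\le1}\Big\{\big((1-\gamma)\sqrt V+\gamma\beta\big)^2+\gamma^2\sigma^2\Big\}, \tag{5}$$

with $D=V$ and $\gamma=0$ when $\sigma=\infty$. Minimizing the quadratic in $\gamma$ gives

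$$D=\begin{cases}V,&\sqrt V\le\beta,\\[2pt] \dfrac{V\sigma^2}{(\sqrt V-\beta)^2+\sigma^2},&\sqrt V>\beta,\ \ \sigma^2\ge\beta(\sqrt V-\beta),\\[8pt] \beta^2+\sigma^2,&\text{otherwise.}\end{cases} \tag{6}$$

**Theorem 1.** *In Model A, fix $T$ and let*

$$\epsilon_t=(1-q)\epsilon_{t-1}+\frac1{2L}D(2\mu\epsilon_{t-1};\beta_t,\sigma_t). \tag{7}$$

*a) Fix a schedule, and let $\gamma_t$ attain (5) at $(2\mu\epsilon_{t-1};\beta_t,\sigma_t)$. For every $d$, every $F\in\mathcal F_d$ and every adversary, the iteration $\boldsymbol w^0=\boldsymbol 0$, $\boldsymbol w^t=\boldsymbol w^{t-1}-(\gamma_t/L)\hat{\boldsymbol g}^t$ satisfies $\mathbb E[F(\boldsymbol w^T)-F^\star]\le\epsilon_T$.*

*b) For every $\eta>0$ and all sufficiently large $d$, there are a random $F\in\mathcal F_d$ and an adversary such that every learner satisfies*

$$\Pr\{F(\boldsymbol w^T)-F^\star\ge\epsilon_T-\eta\}\ge1-\eta. \tag{8}$$

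*The server may choose the schedule adaptively, in which case $\epsilon_T$ is evaluated on the realized schedule.*

*Consequently, $\lim_{d\to\infty}\mathcal E_d=\epsilon_T$ for every fixed schedule.*

*Proof.* See Appendices A–C. □

**Theorem 2.** *In Model B, fix $T$ and let*

$$\epsilon_t=\epsilon_0\prod_{j=1}^t\Big(1-\frac\mu L\cdot\frac{\Gamma_j}{1+\Gamma_j}\Big). \tag{9}$$

*a) Uncoded transmission of clipped gradients, followed by a gradient step, achieves expected gap at most $\epsilon_T+O(d^{-1/2})$, uniformly over $\mathcal F_d$ and over fixed schedules.*

*b) For every $\eta>0$ and all sufficiently large $d$, there is a random $F\in\mathcal F_d$ such that (8) holds for all learners, all codes and all schedules chosen adaptively by the server.*

*Consequently, $\lim_{d\to\infty}\mathcal E_d=\epsilon_T$ for every fixed schedule.*

*Proof.* See Appendices B and D. □

**Remark 2.** The two theorems have one explanation. On the hard loss, the gap is the server's squared uncertainty about a minimizer. A gradient exposes only a fraction $q$ of this uncertainty, and the uplink determines how much of that fraction is removed.

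In terms of the capacity $C_t=\frac12\log_2(1+\Gamma_t)$, each factor in (9) equals $1-q+q4^{-C_t}$. Thus no finite capacity recovers the noiseless rate. This contrasts with gradient descent on strongly convex losses [13].

### B. Problem Formulation

Problem $\mathscr P_1$ of [1] asks for the smallest final loss under the battery constraints. In our models, its minimax version needs no surrogate objective.

**Proposition 1.** *In either model, optimize jointly over causal controllers and learners, and allow the controller to use the received signals. As $d\to\infty$, the minimax gap converges to the value of*

$$\mathscr P:\quad \inf\ \mathbb E[\epsilon_T]\quad\text{subject to (4) and the power limits,}$$

*where the infimum is over causal, possibly randomized controllers that ignore the received signals. The same holds when the controllers in both problems know the environment in advance.*

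*Proof.* See Appendix E. □

**Remark 3.** For a Markov environment, $\mathscr P$ is a Markov decision problem. Its state consists of the environment state, the battery levels and the single number $\epsilon_t$.

## IV. Consequences for Online Optimization

### A. The Value of a Round

**Proposition 2.** *The recursion (7) has the following properties.*

*a) Let $\beta_t=0$ and $p_t=2\mu/\sigma_t^2\le\bar p<\infty$ for all $t$. Among all orderings of given values $p_t$, the nondecreasing one minimizes $\epsilon_T$. For every ordering,*

$$0\le\frac1{\epsilon_0}+q\sum_{t=1}^Tp_t-\frac1{\epsilon_T}\le\bar p\ln\frac{\epsilon_0}{\epsilon_T}. \tag{10}$$

*b) If $\sigma_t=0$, then $\epsilon_t=(1-q)\epsilon_{t-1}+q\min\{\epsilon_{t-1},\beta_t^2/(2\mu)\}$.*

*c) For a constant schedule with $0<\sigma<\infty$ and $\beta^2<2\mu\epsilon_0$, as $T\to\infty$,*

$$\epsilon_T=\frac{\beta^2}{2\mu}+(c+o(1))\frac{L\sigma^2}{\mu^2T},\qquad c=\begin{cases}1/2,&\beta=0,\\ 2,&\beta>0.\end{cases}$$

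*Proof.* See Appendix F. □

**Remark 4.** These statements make "later-is-better" independent of the training algorithm.

- For the bounded error alone, part b) produces geometric weights. By (6), a round with $\beta_t^2\ge2\mu\epsilon_{t-1}$ has no value at any noise level.
- For noise alone, later is still better, but the order affects $1/\epsilon_T$ only through the logarithmic term in (10). The leading objective is the *unweighted sum of inverse MSEs*.
- In Model B, the order of the rounds is irrelevant.

### B. Theoretical Performance Analysis

Consider Model A with static channels, a fixed beam, full participation as in (3), and $E_{l,k}=0$. Then $\beta_t=0$, and precision $p_t$ costs device $k$ the energy $\phi_kp_t$ for a constant $\phi_k>0$. The power limits become $p_t\le\bar p$. The *greedy* controller uses

$$p_t=\min\{\bar p,\ \min_kE_{b,k}^t/\phi_k\}.$$

It needs neither the horizon nor any harvest statistics.

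**Proposition 3.** *In this setting, fix any $K$, any battery capacity and any harvest sequences. Let $\epsilon_T^{\rm gr}$ be the value of (7) under the greedy controller, and let $\epsilon_T^{\rm off}$ be its infimum over all feasible $\{p_t\}$. Then*

$$1\le\frac{\epsilon_T^{\rm gr}}{\epsilon_T^{\rm off}}\le1+\bar p\,\epsilon_T^{\rm gr}\ln\frac{\epsilon_0}{\epsilon_T^{\rm gr}} .$$

*Proof.* See Appendix G. □

By Proposition 1, $\epsilon_T^{\rm off}$ is the best high-dimensional guarantee of any learner in this setting that knows all future harvests. Such knowledge therefore has vanishing relative value as $\epsilon_T^{\rm gr}\to0$.

## V. Conclusions

For high-dimensional semiconcave PL losses, we determined the minimax optimality gap of over-the-air FL for every schedule. We did so for analog aggregation with bounded adversarial errors, and for arbitrary coding with a common loss. The formulas give the exact objective for long-term energy management in these models. The exact values for losses with Lipschitz gradients, and for coded transmission with heterogeneous local losses, are not determined here.

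## Appendix

### A. Proof of Theorem 1(a)

Let $\psi_\gamma(V)$ be the expression minimized in (5). It is nonnegative, nondecreasing and concave in $V$, and $\psi_0(V)=V$. Hence $D$ is nondecreasing and concave, with $0\le D(V)\le V$. It follows that

$$V-D(V)\ \text{ is nondecreasing and 1-Lipschitz.} \tag{11}$$

Suppose inductively that $f=\mathbb E[F(\boldsymbol w^{t-1})-F^\star]\le\epsilon_{t-1}$, and that round $t$ is not idle. Put $\boldsymbol g=\nabla F(\boldsymbol w^{t-1})$ and $X=\mathbb E\|\boldsymbol g\|^2$. The two assumptions give $2\mu f\le X\le2Lf$. Assumption 1 also gives

$$F(\boldsymbol w^t)\le F(\boldsymbol w^{t-1})+\frac{\|\boldsymbol g-\gamma_t\hat{\boldsymbol g}^t\|^2-\|\boldsymbol g\|^2}{2L}.$$

By independence of the noise and Minkowski's inequality, $\mathbb E\|\boldsymbol g-\gamma_t\hat{\boldsymbol g}^t\|^2\le\psi_{\gamma_t}(X)$.

Let $V=2\mu\epsilon_{t-1}>0$ and $\lambda=\psi_{\gamma_t}'(V)\ge0$. Concavity gives $\psi_{\gamma_t}(x)\le D(V)+\lambda(x-V)$ for all $x\ge0$. Taking $x=0$ shows that $\lambda\le1$. Therefore

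$$\mathbb E[F(\boldsymbol w^t)-F^\star]\le\big(1-q(1-\lambda)\big)f+\frac{D(V)-\lambda V}{2L}\le(1-q)\epsilon_{t-1}+\frac{D(V)}{2L}=\epsilon_t .$$

### B. The Hard Loss

Rescale $F$ and $\boldsymbol w$ so that $\epsilon_0=1$ and $L=2$, and work with the half-gradient $\boldsymbol g=\nabla F/2$. This divides $\beta_t$ and $\sigma_t$ by $\sqrt{2L\epsilon_0}$, and we keep the same symbols. Assumption 2 becomes $\|\boldsymbol g\|^2\ge q(F-F^\star)$. Both (7) and (9) become

$$\epsilon_t=\epsilon_{t-1}-\Delta_t(q\epsilon_{t-1}),\qquad \Delta_t(V)=V-D_t(V),$$

where $D_t(V)=D(V;\beta_t,\sigma_t)$ in Model A and $D_t(V)=V/(1+\Gamma_t)$ in Model B. Property (11) holds in both cases.

*1) Construction:* Fix $N\ge2$ so large that $\theta=1/(N+1)$ satisfies $q':=q/(1-\theta)^2<1$. All limits below are for $d\to\infty$ with $N$ and $T$ fixed. For $0\le n\le N$, set

$$c_n=(N-n)\theta,\qquad v_n=\frac{c_n+\theta}{1-q'},\qquad \ell_n(v)=v+\theta^2\sum_{j=n}^{N-1}(v_j-v).$$

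The affine function $\ell_n$ has slope $a_n\in[1-\theta,1]$ and a nonnegative intercept.

Draw $\boldsymbol u_1,\dots,\boldsymbol u_N$ independently from $\mathcal N_d(\boldsymbol 0,\theta)$. A *node* of depth $|s|=n$ is a string $s\in\{\pm1\}^n$, and a *leaf* is a node of depth $N$. Define

$$\boldsymbol z_s=\sum_{i\le|s|}s_i\boldsymbol u_i,\qquad Q_s(\boldsymbol w)=\|\boldsymbol w-\boldsymbol z_s\|^2+\sum_{i>|s|}\|\boldsymbol u_i\|^2,$$

$$F(\boldsymbol w)=\min_{s}\ \ell_{|s|}\big(Q_s(\boldsymbol w)\big). \tag{12}$$

The *active* node is the first minimizer in a fixed order. With this node, set $\boldsymbol g(\boldsymbol w)=a_{|s|}(\boldsymbol w-\boldsymbol z_s)$.

Write $Q_n=\min_{|s|=n}Q_s$. Each $Q_s$ with $|s|<N$ is the average of the functions of its two children, so $Q_{n+1}\le Q_n$.

Put $\zeta=d^{-1/4}$. Let $\mathcal G$ be the event that $|\langle\boldsymbol u_i,\boldsymbol u_j\rangle-\theta\mathbb 1_{i=j}|\le\zeta$ for all $i,j$. Then $\Pr(\mathcal G)\to1$.

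**Lemma 1.** *For large $d$, the following hold on $\mathcal G$.*

*a) $(1-\theta)Q_N\le F\le Q_N$, $F^\star=0$ and $F\in\mathcal F_d$.*

*b) Let $1\le n<N$. If $Q_N(\boldsymbol w)\ge v_{n-1}$ and $|\langle\boldsymbol w,\boldsymbol u_i\rangle|\le\zeta\|\boldsymbol w\|$ for all $i>n$, then the active node at $\boldsymbol w$ has depth at most $n$.*

*Proof.* a) The two bounds follow from $\ell_n(v)\ge(1-\theta)v$, $Q_n\ge Q_N$ and $\ell_N(v)=v$. Since $Q_N$ vanishes at the leaves, $F^\star=0$. Once $N\zeta\le\theta$, we have

$$\sum_{i>n}\|\boldsymbol u_i\|^2\le c_n+\theta=(1-q')v_n. \tag{13}$$

In particular, $F(\boldsymbol 0)\le Q_0(\boldsymbol 0)\le1$. Assumption 1 holds because the active quadratic lies above $F$ and has Hessian $2a_n\boldsymbol I\preceq2\boldsymbol I$.

Let the active node $s$ have depth $n$, and put $v=Q_s(\boldsymbol w)=Q_n(\boldsymbol w)\ge F(\boldsymbol w)$. If $n<N$, then

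$$\ell_n(v)\le\ell_{n+1}(Q_{n+1}(\boldsymbol w))\le\ell_{n+1}(v),$$

which means $v\ge v_n$. Thus (13) gives $\|\boldsymbol w-\boldsymbol z_s\|^2\ge q'v$. This inequality is trivial for $n=N$. Hence $\|\boldsymbol g\|^2\ge(1-\theta)^2q'v\ge qF$.

b) Let $s$ have depth $j>n$, let $s'$ be its prefix of depth $n$, and put $v=Q_s(\boldsymbol w)\ge v_{n-1}$. Expanding the squares and using $\|\boldsymbol w\|\le\sqrt v+N$ gives

$$|Q_{s'}(\boldsymbol w)-v|\le2N\zeta(\|\boldsymbol w\|+N)\le2N\zeta(\sqrt v+2N).$$

Also $\ell_j(v)-\ell_n(v)\ge\theta^2(v-v_n)$. On $[v_{n-1},\infty)$, the ratio $(v-v_n)/(\sqrt v+2N)$ has a positive lower bound independent of $d$. For large $d$ we therefore have $\ell_n(Q_{s'}(\boldsymbol w))<\ell_j(v)$, so $s$ is not active. □

*2) Depth recursion:* For $0\le R\le1$, let $n(R)$ be the least $n\in\{1,\dots,N\}$ with $v_{n-1}\le R-\theta$, or $N$ if there is none. Since $v_0>1$, we have $n(R)\ge2$ and $v_{n(R)-2}>R-\theta$. Together with $q'\le q+2\theta$, this yields

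$$R-c_{n(R)}\le q'R+4\theta\le qR+6\theta. \tag{14}$$

Starting from $n_0=0$ and $R_0=c_0=1-\theta$, define

$$n_t=n(R_{t-1}),\qquad V_t=R_{t-1}-c_{n_t},\qquad R_t=c_{n_t}+\tilde D_t .$$

Here $\tilde D_t=D(V_t;(1-\theta)\beta_t,\sigma_t)$ in Model A, and $\tilde D_t=D_t(V_t)$ in Model B. By induction, $0\le V_t\le1$, $R_t$ is nonincreasing and $n_t$ is nondecreasing.

In both models, $\tilde D_t\ge(1-\theta)^2D_t(V_t)\ge D_t(V_t)-2\theta$. By (11) and (14),

$$R_t\ge R_{t-1}-\Delta_t(qR_{t-1})-8\theta .$$

The map $R\mapsto R-\Delta_t(qR)$ is nondecreasing and 1-Lipschitz. Hence, on every schedule,

$$R_T\ge\epsilon_T-(8T+1)\theta. \tag{15}$$

*3) Frozen runs:* The identity of the active node itself carries information about the $\boldsymbol u_i$. We remove this dependence by a union bound.

A *label* is a deterministic sequence of nodes $s^1,\dots,s^T$. Its *frozen run* is the protocol with the half-gradient in round $t$ replaced by $a_{|s^t|}(\boldsymbol w^{t-1}-\boldsymbol z_{s^t})$. The run stops before round $t$ if $|s^t|>n_t$. All runs use the same $\boldsymbol u_i$, seeds and standardized noises. Each computes $n_t$ and $R_t$ from its own schedule.

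In Model A, Appendix C gives a rule that proposes an error from the current node and the past. Frozen runs always use the proposal. The real adversary applies the rule to the active node. It switches permanently to zero error if this node is deeper than $n_t$ or if the proposal has norm above $\beta_t$.

A frozen run *fails* if it proposes an error of norm above $\beta_t$, or if it produces some $\boldsymbol w^t$, $0\le t\le T$, that violates one of

$$\|\boldsymbol w^t-\boldsymbol z_s\|^2\ge R_t-\theta\quad\text{for all leaves }s, \tag{16}$$

$$|\langle\boldsymbol w^t,\boldsymbol u_i\rangle|\le\zeta\|\boldsymbol w^t\|\quad\text{for all }i>n_t. \tag{17}$$

**Lemma 2.** *If each frozen run fails with probability $o(1)$, uniformly over learners and schedules, then part b) of the corresponding theorem holds.*

*Proof.* The number of labels does not depend on $d$. So, with probability $1-o(1)$, the event $\mathcal G$ holds and no frozen run fails. We work on this event.

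Suppose that the real run agrees with some frozen run up to $\boldsymbol w^t$, as it does for $t=0$. By (16), $Q_N(\boldsymbol w^t)\ge R_t-\theta$. If $n_{t+1}<N$, then (17) and Lemma 1(b) show that the active node has depth at most $n_{t+1}$. This is trivial if $n_{t+1}=N$. Take a label with the same first $t$ nodes and this node next. Its run does not stop before round $t+1$, and it agrees with the real run up to $\boldsymbol w^{t+1}$.

By induction, Lemma 1(a) and (15),

$$F(\boldsymbol w^T)\ge R_T-2\theta\ge\epsilon_T-(8T+3)\theta .$$

Conditioning the loss on $\mathcal G$ puts it in $\mathcal F_d$ and changes probabilities by $o(1)$. Choose $N$ large, and then $d$ large. □

### C. Proof of Theorem 1(b)

**Lemma 3.** *For $V>0$ and finite $\beta,\sigma$, there are $\alpha\in[0,1]$ and $\omega\ge0$ with $(1-\alpha)^2V+\omega^2\le\beta^2$ such that either $\alpha=0$, or*

$$D(V;\beta,\sigma)=\frac{V\nu}{V+\nu},\qquad \nu=\frac{\sigma^2+\omega^2}{\alpha^2}.$$

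*Proof.* In the first case of (6), take $\alpha=\omega=0$. In the second, take $\alpha=1-\beta/\sqrt V$ and $\omega=0$. In the third, $M=\beta^2+\sigma^2$ satisfies $M<\beta\sqrt V<V$. Take $\alpha=1-M/V$ and $\omega^2=\beta^2-M^2/V$. Then $\nu=M/\alpha$ and $V\nu/(V+\nu)=M$. □

Fix a frozen run. Let $\mathcal H_t$ contain the learner's seed, the first $t$ observations, and the auxiliary variables generated below in the first $t$ rounds. We maintain the following invariant until the run stops.

> Given $\mathcal H_t$, the $\boldsymbol u_i$ are independent with laws $\mathcal N_d(\boldsymbol m_i,\pi_i)$. Moreover, $\sum_i\pi_i=R_t$, and $(\boldsymbol m_i,\pi_i)=(\boldsymbol 0,\theta)$ for $i>n_t$.

It holds for $t=0$. Assume it for $t-1$. The quantities $\boldsymbol w^{t-1},\beta_t,\sigma_t,n_t$ are determined by $\mathcal H_{t-1}$, and $\sum_{i\le n_t}\pi_i=V_t$. If the round is idle or $V_t=0$, propose zero error. Nothing is learned, and the invariant persists.

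*1) The proposed error:* Otherwise, take $\alpha,\omega$ from Lemma 3 at $(V_t;(1-\theta)\beta_t,\sigma_t)$. With $s=s^t$ and $a=a_{|s|}$, propose

$$\boldsymbol e^t=a(1-\alpha)\boldsymbol\delta+\omega\boldsymbol\xi',\qquad \boldsymbol\delta=\sum_{i\le|s|}s_i(\boldsymbol u_i-\boldsymbol m_i),$$

where $\boldsymbol\xi'\sim\mathcal N_d(\boldsymbol 0,1)$ is fresh. Given $\mathcal H_{t-1}$, this is a centered isotropic Gaussian vector of total variance at most $(1-\theta)^2\beta_t^2$. Hence

$$\Pr\{\|\boldsymbol e^t\|>\beta_t\}\le\Pr\{\chi_d^2/d>(1-\theta)^{-2}\}=o(1).$$

*2) The posterior:* After known terms are removed, the observation is $-a\alpha\boldsymbol\delta+\omega\boldsymbol\xi'+\boldsymbol\xi^t$. The $d$ coordinates are conditionally independent, with a common covariance that we scale by $d$.

Before the observation, the covariance of the first $n_t$ vectors is $\boldsymbol\Sigma=\operatorname{diag}(\pi_1,\dots,\pi_{n_t})$. Pad $s$ with zeros to a vector $\boldsymbol s$ of length $n_t$, and put $S=\boldsymbol s^{\mathsf T}\boldsymbol\Sigma\boldsymbol s\le V_t$. If $\alpha S>0$, the posterior covariance is

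$$\boldsymbol\Sigma'=\boldsymbol\Sigma-\frac{\boldsymbol\Sigma\boldsymbol s\boldsymbol s^{\mathsf T}\boldsymbol\Sigma}{S+\nu/a^2}\ \succeq\ \frac{\nu/a^2}{S+\nu/a^2}\boldsymbol\Sigma\ \succeq\ \frac{\tilde D_t}{V_t}\boldsymbol\Sigma=:\boldsymbol\Sigma''.$$

The first inequality is Cauchy–Schwarz. The second uses $a\le1$, $S\le V_t$ and Lemma 3. If $\alpha S=0$, then $\boldsymbol\Sigma'=\boldsymbol\Sigma\succeq\boldsymbol\Sigma''$ as well.

A Gaussian vector $X$ with covariance $\boldsymbol\Sigma'$ has the law of $M+W$, where $M$ is Gaussian with covariance $\boldsymbol\Sigma'-\boldsymbol\Sigma''$, and $W$ is an independent centered Gaussian with covariance $\boldsymbol\Sigma''$. The adversary knows the $\boldsymbol u_i$. In each coordinate, it can therefore sample $M$ from its conditional law given $X$. Add these samples to $\mathcal H_t$.

The posterior covariance is now exactly the diagonal matrix $\boldsymbol\Sigma''$, whose trace is $\tilde D_t$. The vectors with $i>n_t$ were not used. This restores the invariant.

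*3) Failure probability:* The point $\boldsymbol w^t$ is determined by $\mathcal H_t$. For every leaf $s$, the vector $\boldsymbol z_s$ is conditionally isotropic Gaussian with total variance $R_t\le1$. A ball has the largest probability when it is centered at the mean. So each leaf violates (16) with probability at most $\Pr\{\chi_d^2/d<1-\theta\}$. Each $i>n_t$ violates (17) with probability at most $2e^{-d\zeta^2/2}$.

All these bounds are uniform and tend to zero, so Lemma 2 applies.

### D. Proof of Theorem 2

*1) Achievability:* We use the original units. Skip rounds with $\Gamma_t=0$. In the other rounds, put $G^2=2\mu\epsilon_{t-1}$ and $\gamma=\Gamma_t/(1+\Gamma_t)$. Let $\tilde{\boldsymbol g}$ be the projection of $\nabla F(\boldsymbol w^{t-1})$ onto the ball of radius $G$.

Device $k$ sends $\sqrt{dP_k^t}\,\tilde{\boldsymbol g}/G$. After scaling, the server has $\tilde{\boldsymbol g}+\boldsymbol\xi$ with $\boldsymbol\xi\sim\mathcal N_d(\boldsymbol 0,G^2/\Gamma_t)$. Starting from $\boldsymbol w^0=\boldsymbol 0$, it sets $\boldsymbol w^t=\boldsymbol w^{t-1}-(\gamma/L)(\tilde{\boldsymbol g}+\boldsymbol\xi)$.

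Write $f_t=F(\boldsymbol w^t)-F^\star$. We have

$$\langle\nabla F,\tilde{\boldsymbol g}\rangle\ge\|\tilde{\boldsymbol g}\|^2\ge2\mu\min\{f_{t-1},\epsilon_{t-1}\},\qquad \gamma^2/\Gamma_t=\gamma(1-\gamma).$$

Assumption 1 then gives

$$\begin{aligned}f_t&\le f_{t-1}-q\gamma(2-\gamma)\min\{f_{t-1},\epsilon_{t-1}\}+q\gamma(1-\gamma)\epsilon_{t-1}+M_t\\&\le\epsilon_t+(f_{t-1}-\epsilon_{t-1})^++M_t,\end{aligned}$$

where

$$M_t=\frac1L\langle\gamma\tilde{\boldsymbol g}-\nabla F,\gamma\boldsymbol\xi\rangle+\frac{\|\gamma\boldsymbol\xi\|^2-\mathbb E\|\gamma\boldsymbol\xi\|^2}{2L}.$$

The vector $\gamma\boldsymbol\xi$ has total variance at most $2\mu\epsilon_0$, and $\|\gamma\tilde{\boldsymbol g}-\nabla F\|^2\le\|\nabla F\|^2\le2Lf_{t-1}$. Hence $\mathbb E|M_t|\le2(\sqrt{\epsilon_0\mathbb Ef_{t-1}}+\epsilon_0)/\sqrt d$. Induction gives $\mathbb E(f_t-\epsilon_t)^+=O(d^{-1/2})$, with a constant depending only on $T$ and $\epsilon_0$.

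*2) Three entropy estimates:* Fix $r>1$, and put $r'=r/(r-1)$ and $\rho=e^{-2(r-1)}$. For a random vector $Z$ with density $f$, define the Rényi entropy power

$$\mathsf N(Z)=\frac{d}{2\pi r^{1/(r-1)}}\,\|f\|_r^{-2r'/d}.$$

Set $\mathsf N(Z)=0$ if $Z$ has no density in $L^r$. With this normalization, $\mathcal N_d(\boldsymbol m,V)$ has $\mathsf N=V$.

**(i)** *For independent $Z,Z'$, we have $\mathsf N(Z+Z')\ge\rho(\mathsf N(Z)+\mathsf N(Z'))$.*

The main theorem of [19] states that independent vectors with densities satisfy $\mathsf N(Z+Z')^b\ge\mathsf N(Z)^b+\mathsf N(Z')^b$ for $r>1$ and $b=(r+1)/2$. The power mean inequality then gives (i), because $2^{1/b-1}\ge\rho$. If one summand has $\mathsf N=0$, use instead that convolution with a probability measure does not increase an $L^r$ norm.

**(ii)** *Let $Y=X+W$, where $\|X\|^2\le d\Gamma$ and $W\sim\mathcal N(\boldsymbol 0,\boldsymbol I)$ is independent of $(X,Z)$. With probability at least $1-e^{-d(r-1)/(2r')}$, the posterior of $Z$ given $Y$ has entropy power at least $\rho\mathsf N(Z)/(1+\Gamma)$.*

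We may assume $\mathsf N(Z)>0$. Let $\varphi$ be the density of $W$, and let $\varphi_1$ be that of $\mathcal N(\boldsymbol 0,(1+\Gamma)\boldsymbol I)$. For $\|x\|^2\le d\Gamma$, Gaussian integration and $\ln u\le u-1$ give

$$\begin{aligned}\int\varphi(y-x)^r\varphi_1(y)^{1-r}dy&=(1+\Gamma)^{\frac{d(r-1)}2}\Big(\frac{1+\Gamma}{1+r\Gamma}\Big)^{\frac d2}e^{\frac{r(r-1)\|x\|^2}{2(1+r\Gamma)}}\\&\le\big[(1+\Gamma)e^{r-1}\big]^{\frac{d(r-1)}2}.\end{aligned}$$

The conditional density $k(y|z)$ of $Y$ is a mixture of such translates of $\varphi$. By convexity, it obeys the same bound. For the posterior density $f_Y$, Hölder's inequality gives

$$\mathbb E\|f_Y\|_r=\int\Big(\int f^rk^r\,dz\Big)^{1/r}dy\le\Big(\iint f^rk^r\varphi_1^{1-r}\,dy\,dz\Big)^{1/r}\le\|f\|_r\big[(1+\Gamma)e^{r-1}\big]^{\frac d{2r'}}.$$

Markov's inequality proves (ii).

**(iii)** *For every fixed $\boldsymbol w$, we have $\Pr\{\|Z-\boldsymbol w\|^2<\rho\mathsf N(Z)\}\le e^{-d(r-1)/(2r')}$.*

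A ball of squared radius $V$ has volume at most $(2\pi eV/d)^{d/2}$. By Hölder's inequality, the probability is at most $(e\rho/r^{1/(r-1)})^{d/(2r')}$. Now use $r^{1/(r-1)}\ge e^{1-(r-1)/2}$.

*3) Converse:* Return to the units of Appendix B, and choose $r>1$ with $\rho^{2T+2}\ge1-\theta$. Fix a frozen run. Let $\mathcal H_t$ contain all seeds and $\boldsymbol y^1,\dots,\boldsymbol y^t$.

Both $n_t$ and $\Gamma_t$ are determined by $\mathcal H_{t-1}$. The signals sent in round $t$ depend only on $\mathcal H_{t-1}$ and $\boldsymbol u_1,\dots,\boldsymbol u_{n_t}$. By induction, given $\mathcal H_t$, the vectors $\boldsymbol u_i$ with $i>n_t$ keep their prior law and are independent of the others. Thus (17) holds with probability $1-o(1)$.

Fix a leaf $s$, and let $Z_t=\sum_{i\le n_t}s_i\boldsymbol u_i$ and $\tilde D_0=0$. We claim that, with probability $1-o(1)$, the conditional law of $Z_t$ satisfies

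$$\mathsf N(Z_t\mid\mathcal H_t)\ge\rho^{2t}\tilde D_t .$$

This is trivial for $t=0$. Given $\mathcal H_{t-1}$, the increment $Z_t-Z_{t-1}$ is an independent Gaussian of total variance $c_{n_{t-1}}-c_{n_t}=V_t-\tilde D_{t-1}$. By (i) and the induction hypothesis, $\mathsf N(Z_t\mid\mathcal H_{t-1})\ge\rho^{2t-1}V_t$. By the triangle inequality, the superposed signal in (1), divided by $\sigma_n$, has squared norm at most $d\Gamma_t$. So (ii) proves the claim.

The remainder $\boldsymbol z_s-Z_t$ is a conditionally independent Gaussian of total variance $c_{n_t}$. By (i), $\mathsf N(\boldsymbol z_s\mid\mathcal H_t)\ge\rho^{2t+1}R_t$. By (iii), with probability $1-o(1)$,

$$\|\boldsymbol w^t-\boldsymbol z_s\|^2\ge\rho^{2t+2}R_t\ge R_t-\theta .$$

A union bound over leaves and rounds gives (16). All estimates are uniform over learners, codes and SNRs, so Lemma 2 applies.

### E. Proof of Proposition 1

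Take a controller that ignores the received signals. Given the environment and the controller's seed, its schedule is fixed. The learners in Theorems 1(a) and 2(a) use only the schedule up to the current round. They therefore achieve $\mathbb E[\epsilon_T]+o(1)$.

Conversely, take any controller and learner, and regard the environment as part of the seed. By (8) and $\epsilon_T\le\epsilon_0$, the expected gap on the random hard loss is at least $\mathbb E[\epsilon_T]-\eta(1+\epsilon_0)$.

The loss, the standardized noises and the adversary's seed are independent of the environment, and the adversary acts causally. A randomized causal controller can therefore simulate all of them internally. It reproduces the joint law of the environment and the actions without using any received signal. Hence $\mathbb E[\epsilon_T]$ is at least the value of $\mathscr P$. Let $\eta\to0$. The clairvoyant case is identical.

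### F. Proof of Proposition 2

a) Put $I_t=1/\epsilon_t$ and $\bar q=1-q$. By (6) and (7),

$$I_t=I_{t-1}+\frac{qp_tI_{t-1}}{I_{t-1}+\bar qp_t}. \tag{18}$$

This map is increasing in $I_{t-1}$ and homogeneous in $(I_{t-1},p_t)$. Starting from $I=1$, precision $x$ followed by precision $y$ gives

$$J(x,y)=\frac{(1+x)(1+x+y+\bar qxy)}{(1+\bar qx)(1+x+\bar qy+\bar q^2xy)}.$$

Cross-multiplication shows that $J(x,y)-J(y,x)$ has the sign of $\bar qq^2xy(y-x)$. Adjacent exchanges prove the ordering claim.

Next, (18) gives

$$qp_t-(I_t-I_{t-1})=\bar qp_t\frac{I_t-I_{t-1}}{I_{t-1}} .$$

The right side is nonnegative. Since $\bar qI_t\le I_{t-1}$, it is at most $\bar p(I_t-I_{t-1})/I_t\le\bar p\ln(I_t/I_{t-1})$. Summing over $t$ gives (10).

b) This follows from $D(V;\beta,0)=\min\{V,\beta^2\}$.

c) Put $x_t=2\mu\epsilon_t-\beta^2$. Then $x_t=x_{t-1}-q(V-D(V))$ with $V=\beta^2+x_{t-1}$. For $V>\beta^2$, we have $\beta^2\le D(V)<V$. Thus $x_t$ stays positive and, by continuity of $D$, decreases to zero. Eventually the second case of (6) applies, and

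$$V-D(V)=\frac{V(\sqrt V-\beta)^2}{(\sqrt V-\beta)^2+\sigma^2}=(1+o(1))\frac{x_{t-1}^2}{2c\sigma^2}.$$

Hence $1/x_t-1/x_{t-1}\to q/(2c\sigma^2)$, so $x_T\sim2c\sigma^2/(qT)$. Dividing by $2\mu$ completes the proof.

### G. Proof of Proposition 3

Let $S_t=\sum_{i\le t}p_i$. Put $B_{k,1}=E_{b,k}^1$ and $B_{k,j}=E_{\max}$ for $j>1$. Unrolling (4) shows that a nonnegative schedule is feasible exactly when, for all $t$,

$$S_t\le\min\Big\{S_{t-1}+\bar p,\ \min_{k,\ 1\le j\le t}\Big[S_{j-1}+\frac{B_{k,j}+\sum_{i=j}^{t-1}E_{h,k}^i}{\phi_k}\Big]\Big\}.$$

The greedy controller meets this bound with equality. The right side is nondecreasing in $S_0,\dots,S_{t-1}$, so by induction the greedy controller maximizes every $S_t$. Applying both sides of (10) gives

$$\frac1{\epsilon_T^{\rm off}}\le\frac1{\epsilon_0}+qS_T^{\rm gr}\le\frac1{\epsilon_T^{\rm gr}}+\bar p\ln\frac{\epsilon_0}{\epsilon_T^{\rm gr}} .$$

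Multiplying by $\epsilon_T^{\rm gr}$ proves the upper bound. The lower bound holds because the greedy schedule is feasible.
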